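# Budget-balanced state based potential games with reversible learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marden (2012) gave a local, budget-balanced, state based utility design under which log-linear learning selects optimal allocations in submodular problems as the temperature tends to zero. Its potential is only ordinal, and no bound on the temperature is given. We ask whether such a design can be exact. We construct *ledger designs*, in which each resource remembers one number, its debt. They are exact state based potential games. Started from zero debts, allocations and debts form a reversible chain at every temperature, and the stationary welfare loss is at most an explicit multiple of the temperature. A ledger exists whenever the marginal contributions at a resource never sum to more than its welfare. For classes of welfare functions that contain the coverage functions and are closed under restriction, this condition is also necessary for budget-balanced designs to always support an optimal equilibrium. For nondecreasing submodular welfare, the shares quoted to agents can be made nonnegative, with every equilibrium at least 50% efficient. Finally, on certain coverage problems of size polynomial in $m$, a ledger design becomes near optimal in polynomial time. Every nonnegative budget-balanced design covered by Marden's selection theorem, with welfare as the potential, loses a constant fraction of the welfare for $\exp(\Omega(m/\log m))$ periods from a suitable start, at every fixed temperature.

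*Keywords:* Game theory; Distributed control; Resource allocation; Log-linear learning

## 1. Introduction

In many multiagent systems the value produced at a resource must be divided among its users. A designer who fixes the division would like three things: each resource should use only local information, the shares should add up to the value produced, and simple learning rules should find an efficient allocation. Static utility functions cannot always deliver all three. Budget-balanced rules that guarantee an equilibrium are essentially weighted Shapley values (Gopalakrishnan, Marden, & Wierman, 2014), and under them the optimum need not be an equilibrium (Marden & Wierman, 2013).

Marden and Wierman avoid this obstacle by ordering the users of each resource by arrival. Marden (2012, Section 7.1) adds random reshuffling of the order and proves that, for submodular welfare, log-linear learning selects the optimum as the temperature tends to zero. This design is only an *ordinal* state based potential game. A departing agent may give up more than its marginal contribution, whereas an arriving agent is offered exactly that contribution. The analysis therefore uses resistance trees, which do not say how small the temperature must be.

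For exact potential games much more is known, including the stationary distribution (Blume, 1993) and finite time efficiency bounds (Maddux, Ouhamma, & Kamgarpour, 2024). Later work on state based games has treated convergence to equilibrium (Li, Xing, He, & Cheng, 2018) and the use of system-level information (Ramaswamy, Paccagnan, & Marden, 2017). To our knowledge the following question has not been considered.

*Can a local, budget-balanced design be an exact state based potential game in which log-linear learning is reversible and selects the optimum? Does exactness matter?*

Our first contribution is such a design. A resource records the amount that departing agents gave up in excess of their marginal contributions, and offers it back to later arrivals. Theorem 4.1 gives the stationary distribution reached from zero debts at every temperature, although the design does not depend on the temperature.

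Our second contribution determines when this is possible. The condition is that marginal contributions sum to at most the welfare, which is weaker than submodularity. Under mild assumptions on the class of welfare functions, it is necessary even for nonlocal designs (Theorem 5.2). The general construction may use negative shares. For nondecreasing submodular welfare, Theorem 5.3 avoids quoting them and retains the 50% guarantee of the ordered design.

Our third contribution shows that exactness matters. Theorem 6.1 gives a nearly exponential separation in time between ledgers and all nonnegative budget-balanced designs to which Marden (2012, Theorem 5.1) applies with welfare as the potential.

## 2. Preliminaries

### 2.1. Background: resource allocation problems

There are $n$ agents and a finite set $\mathcal R$ of resources. Agent $i$ has an action set $\mathcal A_i\subseteq 2^{\mathcal R}$ with at least two elements, and $\mathcal A=\prod_i\mathcal A_i$. Let $N_r\ne\emptyset$ be the set of agents able to select $r$, let $k_r=|N_r|$, and let $\{a\}_r=\{i:r\in a_i\}$. Each resource has a welfare function $W_r:2^{N_r}\to\mathbb R$ with $W_r(\emptyset)=0$. We set
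$$W(a)=\sum_r W_r(\{a\}_r),\qquad W^*=\max_a W(a).$$
A *target of worth $c>0$* is a resource with the coverage function $W_r(S)=c\,\mathbf 1[S\neq\emptyset]$.

We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. For a set function $w$ and $i\in S$, put $\Delta_iw(S)=w(S)-w(S-i)$. The *surplus* of $w$ is
$$\sigma(S)=w(S)-\sum_{i\in S}\Delta_iw(S).$$
It vanishes when $|S|\le1$. If $w$ is submodular, telescoping shows that $\sigma\ge0$.

### 2.2. State based designs

A *design* consists of a finite state space $X$, a transition kernel $P(a,x)$ on $X$, and shares $f_r(i,S;x)$. The utilities are
$$U_i(a,x)=\sum_{r\in a_i}f_r(i,\{a\}_r;x).$$
Let $X(a)$ be the union over $x$ of the supports of $P(a,x)$. For $x\in X(a)$ and $i\in N_r$, we call $f_r(i,\{a\}_r+i;x)$ a *quoted share*. It is what $i$ receives for staying at $r$ or for joining $r$.

The design is *budget-balanced* if, for all $a$, $x\in X(a)$ and $r$, the quoted shares of the users of $r$ sum to $W_r(\{a\}_r)$, and an unused resource quotes $W_r(\{i\})$ to each $i\in N_r$. The ordered design is budget-balanced in this sense. As in that design, the realized shares need not balance during a period in which the allocation changes.

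The design is *local* if $X=\prod_rX_r$, the coordinates are updated independently from $(\{a\}_r,x_r)$, the shares at $r$ depend on $x$ only through $x_r$, and all of these objects are determined by $W_r$ alone.

We use two definitions from Marden (2012). The game is an *exact state based potential game* if some $\phi:\mathcal A\times X\to\mathbb R$ satisfies
$$U_i(a_i',a_{-i},x)-U_i(a,x)=\phi(a_i',a_{-i},x)-\phi(a,x)$$
for all $a,x,i,a_i'$, and $\phi(a,x')\geq\phi(a,x)$ for all $x'$ in the support of $P(a,x)$. A pair $[a,x]$ is a *recurrent state equilibrium* if $x$ is recurrent for $P(a,\cdot)$ and $a$ is a Nash equilibrium at every state in the recurrent class of $x$. That class is contained in $X(a)$.

### 2.3. Log-linear learning

Fix a temperature $\tau>0$ and let $g(v)=1/(1+e^{-v/\tau})$. In period $t\ge1$ at most one agent is selected, each with probability $1/(n+1)$. The selected agent $i$ draws $a_i'\neq a_i(t-1)$ uniformly and adopts it with probability
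$$g\big(U_i(a_i',a_{-i}(t-1),x(t))-U_i(a(t-1),x(t))\big).$$
For every $t\ge0$, the state $x(t+1)$ is drawn from $P(a(t),x(t))$. Thus decisions depend only on quoted shares.

## 3. Ledger designs

### 3.1. Definition of ledger designs

Consider one resource with welfare $w:2^K\to\mathbb R$, where $|K|=k$.

**Definition 3.1 (Ledger).** A *ledger* for $w$ assigns to each $S\subseteq K$ a finitely supported law $\lambda_S$ of a nonnegative vector $(d,(d_i)_{i\in S})$. Writing $\mu_S$ for the law of $d$, we require:

- (L1) $\sum_{i\in S}(d_i-d)=\sigma(S)$ with probability one.
- (L2) For each $i\in S$, the law of $d_i$ is $\mu_{S-i}$.
- (L3) For each $i\in S$, the event $d=d_i=0$ has positive probability.

The *cost* of the ledger is $\max_S\ln(1/\mu_S(0))$.

We call $d$ the *debt*, and $d_i$ is the debt that results if $i$ leaves. The debt is a bookkeeping variable, and no welfare is withheld or borrowed. It resembles the energy-storing demon of Creutz (1983). Conditions (L1) and (L2) form a system of joint mixability constraints (Wang & Wang, 2016) in which the marginals must also be chosen.

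A local state is a tuple $x=(S,d,(d_j)_{j\in K})$. Given $S$ and $d$ with $\mu_S(d)>0$, we *draw a state from $(S,d)$* as follows. The vector $(d_i)_{i\in S}$ is drawn from $\lambda_S$ conditioned on $d$. Independently, for each $j\notin S$, the number $d_j$ is the first coordinate of a sample from $\lambda_{S+j}$ conditioned on coordinate $j$ being equal to $d$. By (L2) this is well defined, and for $i\in S$,
$$\mu_S(d)\Pr[d_i=d'\mid S,d]=\mu_{S-i}(d')\Pr[d_i=d\mid S-i,d'].\tag{1}$$
Indeed, both sides are the probability under $\lambda_S$ that the first coordinate is $d$ and coordinate $i$ is $d'$.

The local state space consists of all states that can be drawn. For such a state, let $D_x(S)=d$, let $D_x(S\triangle\{j\})=d_j$, and let $D_x(T)=0$ for every other $T$. By (L2) and (L3), $D_x(T)$ always lies in the support of $\mu_T$. Define
$$\psi(T;x)=w(T)-D_x(T),\qquad f(i,T;x)=\psi(T;x)-\psi(T-i;x).\tag{2}$$
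If the set of users is $T$, the next state is drawn from $(T,D_x(T))$.

The *ledger design* runs this protocol independently at every resource. It is local. We write $\kappa_r$ for the cost at $r$ and put $\kappa=\sum_r\kappa_r$.

**Example 3.2.** Take a target of worth 1 with $K=\{1,2\}$. Let $\lambda_K$ be uniform on $(0,1,0)$ and $(0,0,1)$. For $|S|\le1$, let $d$ be uniform on $\{0,1\}$ and let $d_i=d$. When both agents are present, a coin decides which one receives the whole worth. If that agent leaves, the debt becomes 1. A prospective second user is then quoted 1 instead of 0, and its arrival clears the debt.

### 3.2. The potential function

**Lemma 3.3.** *A ledger design is budget-balanced. It is an exact state based potential game with potential $\phi(a,x)=\sum_r\psi_r(\{a\}_r;x_r)$. Every optimal allocation, together with any state drawn from it with zero debts, is a recurrent state equilibrium.*

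**Proof.** If $x\in X(a)$, then $x_r$ records the set $S=\{a\}_r$. User $i$ is quoted $\Delta_iW_r(S)+d_i-d$, and these shares sum to $W_r(S)$ by (L1). If $S=\emptyset$, then (L1) for $\{j\}$ gives $d_j=d$, so $j$ is quoted $W_r(\{j\})$.

By (2), $U_i(a,x)=\phi(a,x)-\sum_r\psi_r(\{a\}_r-i;x_r)$, and the last sum does not depend on $a_i$. A transition under $a$ sets the debt at $r$ to $D_{x_r}(\{a\}_r)$, so it leaves $\phi(a,\cdot)$ unchanged.

Debts are nonnegative, so $\phi\le W^*$ everywhere. Equality holds at an optimal allocation with zero debts. While that allocation is repeated, the debts stay zero and the states are independent and identically distributed. The last assertion follows. □

### 3.3. Connection to the Shapley value

Write $w(S)=\sum_{\emptyset\neq T\subseteq S}\alpha_T$ and define
$$u(S)=\sum_{\emptyset\neq T\subseteq S}\alpha_T\Big(\frac1{|T|}-1\Big),\qquad\text{so that}\qquad\sum_{i\in S}\Delta_iu(S)=\sigma(S).\tag{3}$$
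The function $w+u$ is the potential of Hart and Mas-Colell (1989). Up to a constant, it is the only set function whose increments sum to $w$, and those increments are the Shapley values. Taking expectations in (L1) therefore shows that the mean shares under $\lambda_S$ are the Shapley values, in every ledger. Learning escapes their inefficiency because it favors small debts.

## 4. Equilibrium selection in ledger designs

Let $\mathbf d(t)=(d_r(t))_{r\in\mathcal R}$ be the vector of debts recorded in $x(t+1)$.

**Theorem 4.1.** *Consider log-linear learning in a ledger design, at any temperature $\tau>0$, started from any allocation with zero debts. Then $(a(t),\mathbf d(t))$ is an irreducible, aperiodic and reversible Markov chain on a set $\mathcal C\supseteq\mathcal A\times\{\mathbf 0\}$. Its stationary distribution is*
$$\pi(a,\mathbf d)\propto e^{W(a)/\tau}\prod_r\mu_{r,\{a\}_r}(d_r)\,e^{-d_r/\tau}.\tag{4}$$
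*The stochastically stable allocations are exactly the optimal ones, and*
$$\mathbb E_\pi[W]\ \ge\ W^*-\tau\,(\ln|\mathcal A|+\kappa).\tag{5}$$

**Proof.** The remaining coordinates of the state are drawn afresh in each period, so the process is Markov. It changes only when an agent moves. Let $\Psi(a,\mathbf d)=W(a)-\sum_rd_r$ and $a'=(a_i',a_{-i})\neq a$. A transition from $(a,\mathbf d)$ to $(a',\mathbf d')$ requires $d_r'=d_r$ for $r\notin a_i\triangle a_i'$. Its probability is then
$$\frac{g\big(\Psi(a',\mathbf d')-\Psi(a,\mathbf d)\big)}{(n+1)(|\mathcal A_i|-1)}\prod_{r\in a_i\triangle a_i'}\Pr\big[D_{x_r}(\{a'\}_r)=d_r'\ \big|\ \{a\}_r,d_r\big].$$
Equation (1) and the identity $g(v)=e^{v/\tau}g(-v)$ give detailed balance with respect to (4).

By (L3), every unilateral move can take zero debts to zero debts. Hence $\mathcal A\times\{\mathbf 0\}$ lies in a single communicating class $\mathcal C$, which is closed by detailed balance. The chain is aperiodic because, with positive probability, nobody is selected.

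Summing (4) over the debts gives $\pi(a)\propto Z(a)e^{W(a)/\tau}$ with $e^{-\kappa}\le Z(a)\le1$. The lower bound is the contribution of $\mathbf d=\mathbf 0$. This identifies the stochastically stable allocations. For an optimal $a^*$ it also gives
$$\pi(a)\le\pi(a)/\pi(a^*)\le e^{\kappa-(W^*-W(a))/\tau}.$$
Thus $W^*-W(a)\le\tau(\kappa-\ln\pi(a))$. Taking expectations and bounding the entropy by $\ln|\mathcal A|$ proves (5). □

Marginal contribution utilities, which are not budget-balanced in general, satisfy (5) with $\kappa=0$. Budget balance thus adds only $\tau\kappa$ to the usual bound.

## 5. Existence of ledgers

The difficulty lies in (L2): the law of the debt at $S$ must not depend on the order in which the other agents left.

For $|S|\geq2$, the *lottery* at $S$ starts from a debt $d$, picks $j\in S$ uniformly, and sets $d_j=d+\sigma(S)$ and $d_i=d$ for $i\neq j$. It satisfies (L1). If $d$ is distributed according to a measure $\rho$, all the $d_i$ are distributed according to the same measure, which we denote by $\Gamma_S\rho$. Lotteries alone need not satisfy (L2), and the next proof corrects the discrepancy.

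### 5.1. General welfare functions

**Lemma 5.1.** *If $\sigma\ge0$, then $w$ has a ledger of cost at most $\ln(2(k+2)!)$.*

**Proof.** For $k=1$ take all debts to be zero. Let $k\ge2$, and write $|\rho|$ for the mass of a measure $\rho$.

*Step 1: satisfy (L2) as an inequality.* Define $\rho_K=\delta_0$ and
$$\rho_S=\sum_{j\notin S}\Gamma_{S+j}\rho_{S+j}\quad(2\le|S|<k),\qquad\rho_S=\sum_{|T|=2}\Gamma_T\rho_T\quad(|S|\le1).$$
For $|S|\geq2$ and $i\in S$, the measure $e_{S,i}=\rho_{S-i}-\Gamma_S\rho_S$ is nonnegative. The masses are $|\rho_S|=(k-|S|)!$ for $|S|\geq2$ and $|\rho_S|=k!/2$ otherwise. Hence $\sum_S|\rho_S|\le(k+3)k!/2$. Also,
$$\rho_S(0)\ge\prod_{s=2}^k(1-1/s)=1/k.$$

*Step 2: change coordinates.* Induction in (3) gives $u\ge0$. Choose $b>0$ with $d+u(S)\le b$ for all $S$ and all atoms $d$ of $\rho_S$. In particular, $u\le b$. Represent a debt $d$ at the set $S$ by $y=d+u(S)-2b$, and regard $d_i$ and $e_{S,i}$ as belonging to the set $S-i$. By (3), condition (L1) becomes
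$$\sum_{i\in S}(y_i-y)=0,\tag{6}$$
which is invariant under negating all coordinates. The atoms of $\rho_S$ now lie in $[-2b,-b]$. Every $y\geq-b$ represents a nonnegative debt at every set.

In these coordinates, let $\bar\rho$ be the sum of $\rho$ and its image under $y\mapsto-y$. Let $H\rho$ be the image of $\rho$ under $y\mapsto y/2$. Put
$$\nu=\sum_S\bar\rho_S,\qquad M_S=\bar\rho_S+H\nu+(|\nu|-|\bar\rho_S|)\,\delta_0.$$
Each $M_S$ has mass $2|\nu|$ and is supported on nonnegative debts.

*Step 3: couple the measures.* We construct a measure on vectors $(y,(y_i)_{i\in S})$ that satisfies (6) and has marginals $M_S$ and $(M_{S-i})_{i\in S}$. If $S=\{i\}$, then $M_S=M_\emptyset$ and we take $y_i=y$. For $|S|\geq2$ we add three parts.

(a) Take the lottery started from $\rho_S$, together with its negation. The marginal of $y$ is $\bar\rho_S$, and that of $y_i$ is $\bar\rho_{S-i}-\bar e_{S,i}$.

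(b) For each $i\in S$, fix some $j\in S-i$. For each atom $v$ of $\bar e_{S,i}$, put mass $\bar e_{S,i}(v)$ on each of the two vectors with
$$(y,y_i,y_j)=(v/2,\ v,\ 0)\qquad\text{and}\qquad(y,y_i,y_j)=(0,\ v/2,\ -v/2),$$
all other coordinates being equal to $y$. Both satisfy (6). In the part belonging to $i$, the marginal of $y$ is $H\bar e_{S,i}+|\bar e_{S,i}|\delta_0$. Since $\bar e_{S,i}$ is symmetric, every coordinate other than $y_i$ has this same marginal. The marginal of $y_i$ minus that of $y$ is $\bar e_{S,i}-|\bar e_{S,i}|\delta_0$.

(c) We have $\sum_i\bar e_{S,i}\le\sum_i\bar\rho_{S-i}\le\nu-\bar\rho_S$. Thus the marginal of $y$ in parts (a) and (b) together is at most $M_S$. Place the remainder of $M_S$ on vectors whose coordinates are all equal.

The marginal of $y$ is now $M_S$. Since $|\bar\rho_{S-i}|=|\bar\rho_S|+|\bar e_{S,i}|$, the marginal of $y_i$ is
$$M_S+(\bar\rho_{S-i}-\bar e_{S,i}-\bar\rho_S)+(\bar e_{S,i}-|\bar e_{S,i}|\delta_0)=M_{S-i}.$$
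Divide by $2|\nu|$ and return to debts. Conditions (L1) and (L2) hold. Condition (L3) follows from part (a) if $|S|\ge2$, and from $\rho_S(0)>0$ if $|S|=1$. Finally,
$$\mu_S(0)\ge\frac1{2k(k+3)k!}\ge\frac1{2(k+2)!}.\qquad\square$$

**Theorem 5.2.** *Let $\mathcal W$ be a class of welfare functions that contains all coverage functions and is closed under restriction to subsets of the agents. The following are equivalent.*

1. *Every function in $\mathcal W$ has nonnegative surplus.*
2. *Every problem with resources from $\mathcal W$ has a ledger design with $\kappa\le\sum_r\ln(2(k_r+2)!)$.*
3. *Every such problem has a budget-balanced design, not necessarily local, with a recurrent state equilibrium whose allocation is optimal.*

**Proof.** Lemma 5.1 shows that 1 implies 2, and Lemma 3.3 shows that 2 implies 3.

Suppose that $w\in\mathcal W$ has $\sigma(S)<0$. Choose numbers $c_i<\Delta_iw(S)$ with $\sum_{i\in S}c_i>w(S)$, and let $L$ be large. Form a problem with agent set $S$, a resource $r$ with welfare $w$, a common target $r_0$ of worth $L$, and private targets $r_i$ of worth $L-c_i$. Agent $i$ chooses between $\{r,r_i\}$ and $\{r_0\}$.

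Let $a^*$ be the allocation in which everyone uses $r$. If only $i$ deviates, welfare changes by $c_i-\Delta_iw(S)<0$. If $p\geq2$ agents deviate, it changes by $-(p-1)L+O(1)$. Hence $a^*$ is the unique optimum.

In any budget-balanced design and any state $x\in X(a^*)$, some agent $i$ is quoted less than $c_i$ at $r$. Its utility is less than $L$, and deviating yields $L$. Therefore statement 3 fails. □

By (5), an inverse temperature of order $(\ln|\mathcal A|+\sum_rk_r\ln(k_r+1))/\varepsilon$ suffices for stationary loss at most $\varepsilon$, whatever the magnitudes of the welfare values.

### 5.2. Submodular welfare functions

**Theorem 5.3.** *Suppose every $W_r$ is nondecreasing and submodular. There is a ledger design in which every quoted share is at least the corresponding marginal contribution and every recurrent state equilibrium has welfare at least $W^*/2$. In addition, one can take $\kappa_r\le\ln k_r$ if $W_r(S)$ depends only on $|S|$, and $\kappa_r\le5k_r^6\,W_r(N_r)$ if $W_r$ is integer valued.*

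**Proof.** It suffices to construct ledgers with $d_i\ge d$ under every $\lambda_S$. The claim about quoted shares then follows from (2). The efficiency bound follows by the argument of Vetta (2002): if $a$ is a Nash equilibrium at $x\in X(a)$ and $a^*$ is optimal, then
$$W(a)=\sum_iU_i(a,x)\ge\sum_iU_i(a_i^*,a_{-i},x)\ge\sum_r\sum_{i\in\{a^*\}_r}\big[W_r(\{a\}_r+i)-W_r(\{a\}_r)\big]\ge W^*-W(a).$$

*Step 1: identical agents.* If $w(S)$ depends only on $|S|$, so does $\Gamma_S$. Start from $\mu_K=\delta_0$, use the lottery at every set with $|S|\geq2$, and take $d_i=d$ at singletons. This is a ledger, and $\mu_S(0)\ge\prod_{s=2}^k(1-1/s)=1/k$.

*Step 2: ledgers from coin tosses.* Call an integer valued function $\theta$ with $\theta(\emptyset)=0$ *graphic* if, for every $S$, the numbers $(\Delta_i\theta(S))_{i\in S}$ are the degrees of a loopless multigraph on $S$. Given such a function and a weight $c>0$, draw
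$$d\sim2c\cdot\mathrm{Bin}\big(\theta(K)-\theta(S),1/2\big).$$
Independently, let each edge of the multigraph award $2c$ to one of its endpoints, chosen by a fair coin. Let $d_i$ be $d$ plus the awards to $i$.

Then $d_i\sim2c\cdot\mathrm{Bin}(\theta(K)-\theta(S-i),1/2)$, which is (L2). Also $d_i\geq d$, condition (L3) holds, and $\sum_i(d_i-d)=c\sum_i\Delta_i\theta(S)$.

Suppose that $u$ is a finite positive combination of graphic functions. By (3), adding the corresponding independent vectors gives a ledger for $w$. Its cost is $\ln2$ times the sum of the values of these functions at $K$.

Nondecreasing submodular functions form a rational polyhedral cone. Each is therefore a nonnegative combination of finitely many integer valued ones. Since $u$ is linear in $w$, it remains to treat integer valued $w\ne0$.

*Step 3: two gap estimates.* For a set function $\theta$, define the slack
$$\Lambda_i\theta(S)=\sum_{j\in S-i}\Delta_j\theta(S)-\Delta_i\theta(S).$$
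We claim the following for $i\in S$.

- (A) Either $\Delta_iu(S)=0$ or $\Delta_iu(S)\ge1/k$.
- (B) Either $\Lambda_iu(S)\ge1/k^2$, or $\Lambda_iu(S)=0$ and $2u$ is integer valued on the subsets of $S$.

The number $\Delta_iu(S)$ is the Shapley value of $i$ in $S$ minus $\Delta_iw(S)$. It is the average, over all orders of $S$, of the excess of $i$'s contribution to its predecessors over $\Delta_iw(S)$. Each excess is a nonnegative integer. The largest occurs when $i$ is first, which has probability $1/|S|$. This proves (A).

For $|S|\le2$, the second alternative of (B) holds by (3). Let $|S|\ge3$, and let $F(\xi)=\sum_T\alpha_T\prod_{j\in T}\xi_j$ be the multilinear extension of $w$ (Owen, 1972). Comparing coefficients gives
$$\Delta_iu(S)=-\sum_{j\in S-i}\int_0^1t\,\partial_i\partial_jF(t\mathbf 1_S)\,dt.$$
Put $G_0(t)=F(t\mathbf 1_{S-i})$ and $G_1(t)=F(t\mathbf 1_{S-i}+\mathbf 1_{\{i\}})$. In the slack, the pairs containing $i$ cancel, leaving
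$$\Lambda_iu(S)=\int_0^1\big[t(1-t)(-G_0''(t))+t^2(-G_1''(t))\big]\,dt.$$

By submodularity, $-G_0''$ and $-G_1''$ are nonnegative combinations of the polynomials $t^p(1-t)^q$ with $p+q=|S|-3$. Multiplying such a polynomial by $t(1-t)$ or by $t^2$ multiplies its integral by at least $1/(|S|(|S|-1))\ge1/k^2$. The integrals of $-G_0''$ and $-G_1''$ are nonnegative integers, because $G_0$ and $G_1$ have integer coefficients.

Thus the slack is at least $1/k^2$ unless both integrals vanish. In that case all second differences of $w$ within $S$, taken in two elements of $S-i$, vanish. Then $\alpha_T=0$ for all $T\subseteq S$ with $|T|\geq3$, and (3) gives (B).

*Step 4: rounding.* Let $Q=2k^4$. Since $k!\,u$ is integer valued, there is a unique expansion
$$Qu(S)=\lfloor Qu(S)\rfloor+\sum_{l=2}^k\frac{\epsilon_l(S)}{l!},\qquad\epsilon_l(S)\in\{0,\dots,l-1\}.$$
Put $\theta_1=\lfloor Qu\rfloor$ and $\theta_l=\theta_1+\epsilon_l$ for $l\geq2$. Then
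$$Qu=\Big(1-\sum_{l=2}^k\frac1{l!}\Big)\theta_1+\sum_{l=2}^k\frac{\theta_l}{l!},$$
and all the coefficients are positive.

Each $\theta_l(S)$ depends only on the value $u(S)$, and equals $Qu(S)$ when $2u(S)$ is an integer. Hence the increments and slacks of $\theta_l$ vanish wherever those of $u$ do. Since $\theta_l-Qu$ takes values in $(-1,k-1]$, the remaining increments and slacks differ from those of $Qu$ by less than $k$ and $k^2$, respectively. By (A) and (B) they are positive.

Nonnegative integers with even sum, none exceeding the sum of the others, are the degrees of a loopless multigraph (Hakimi, 1962). So each $2\theta_l$ is graphic, and Step 2 applies.

Finally, subadditivity gives $F(t\mathbf 1_K)\le tk\,w(K)$, and therefore
$$u(K)=\int_0^1F(t\mathbf 1_K)\,\frac{dt}t-w(K)\le k\,w(K).$$
The cost is at most $2k\,(2k^5w(K)+k)\ln2\le5k^6w(K)$. □

## 6. Illustration: coverage problems

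The selection theorem of Marden (2012, Theorem 5.1) uses a state invariant potential. When that potential is $W$, its Condition (ii) reads
$$U_i(a_i',a_{-i},x)-U_i(a,x)\le W(a_i',a_{-i})-W(a)\quad\text{for all }a,\ x\in X(a),\ i,\ a_i'.\tag{7}$$
The ordered design satisfies (7), with or without reshuffling. A ledger can violate it when a debt is offered back. The next result shows what insisting on (7) can cost.

**Theorem 6.1.** *Let $\ell$ be a sufficiently large integer and $m=2^\ell$. There is a problem with $O(\ell)$ agents and $O(\ell)$ targets of worth 1, in which $k_r\le2$, three agents have at most $m+1$ actions, the others have two, and the following hold.*

1. *Take any budget-balanced design that has nonnegative quoted shares and satisfies (7). It may depend on the whole problem and on $\tau$. If $\tau\geq50\ell/m$, every stationary distribution of log-linear learning gives probability at most $2^{-\ell}$ to the event $W>W^*-\ell$.*
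2. *There is an initial allocation such that, for every design as in part 1, every $\tau>0$ and every horizon $1\le T\le\exp(m/(10\ell))$,*
$$\frac1T\sum_{t=0}^{T-1}\Pr[W(a(t))>W^*-\ell]\le2^{-\ell}.$$
3. *There is a ledger design with nonnegative quoted shares and an absolute constant $c>0$ with the following property. For $\varepsilon\in(0,1)$ and $\tau=c\varepsilon$, from any allocation with zero debts, $\mathbb E[W(a(t))]\geq W^*-\varepsilon\ell$ for all $t\geq m^{O(1/\varepsilon)}$.*

Since $W^*=O(\ell)$, a loss of $\ell$ is a constant fraction of the optimum. The proof is in the Appendix.

## 7. Conclusions

Locality, budget balance, an exact potential and optimal equilibrium selection are compatible whenever the surplus is nonnegative. The construction uses a state dependent potential, and Theorem 6.1 shows how much can be lost within the state invariant framework.

Our bounds concern the temperature and the number of periods, not the computation performed at a resource. The ledger for identical agents is a simple lottery, but the general ledgers use Shapley values and can have very large state spaces. We do not know whether they can be sampled efficiently. We also do not know whether Theorem 5.3 holds with a cost polynomial in $k_r$ alone.

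## Appendix

We prove Theorem 6.1. Three agents are confined to a long track whose best allocations lie at one end. At regular intervals two of them share a target, and budget balance forces one of them to be paid more than its marginal contribution. This hinders motion toward the good end but barely affects motion away from it. The mechanism is that of a Brownian ratchet (Reimann, 2002).

### A.1. The problem

Let $\Omega$ be a set of $400\ell$ targets. Choose subsets $Y_0,\dots,Y_m\subseteq\Omega$ such that the sets $Y_z'=\Omega\setminus(Y_z\cup Y_{z+1})$, for $0\le z<m$, satisfy
$$|Y_z'\cap Y_y|\ge9\ell\qquad\text{whenever }y\notin\{z,z+1\}.$$
For independent uniform subsets, each such intersection is binomial with mean $50\ell$. By Hoeffding's inequality it is too small with probability at most $e^{-8\ell}$. A union bound shows that the sets exist.

Make two disjoint copies of $\Omega$ and add a target $r^*$. Each agent also has its own pool of private targets. The agents are as follows.

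- *Two walkers.* Action $y\in\{0,\dots,m\}$ of walker $i$ contains the $i$th copy of $Y_y$, padded with private targets to size $400\ell+6(y\bmod3)$. It also contains $r^*$ if $y\equiv1\pmod3$.
- *A guide.* Action $z\in\{0,\dots,m-1\}$ contains both copies of $Y_z'$, padded with private targets to size $800\ell+(\ell+24)\mathbf 1[z=0]$.
- *Solitary agents.* Each of $16\ell$ further agents chooses between $\emptyset$ and one private target.

The welfare of the first three agents, minus $1600\ell$, is
$$V=\sum_{i=1}^2\Big[6(y_i\bmod3)-|Y_z'\cap Y_{y_i}|\Big]+\mathbf 1[r^*\text{ is covered}]+(\ell+24)\mathbf 1[z=0].$$
Call their profile *legal* if $y_1,y_2\in\{z,z+1\}$. For $\ell\geq48$, legal profiles have $0\le V\le2\ell$ and illegal ones have $V\le-7\ell$. Legal profiles with $z>0$ have $V\le24$, while $\max V\geq\ell+24$. Hence $W>W^*-\ell$ requires both a legal profile with $z=0$ and fewer than $\ell$ solitary agents at $\emptyset$.

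The *level* of a legal profile is $h=z+y_1+y_2\in\{0,\dots,3m-1\}$. Levels $3z$ and $3z+2$ contain one profile each, and level $3z+1$ contains two symmetric profiles. A unilateral move between legal profiles changes the level by one. Every profile is adjacent to every profile in the neighboring levels.

For part 2, we start at level $3m-1$ with all solitary agents at $\emptyset$.

### A.2. Proof of parts 1 and 2

*Case 1: $\tau\geq1$.* By budget balance, a selected solitary agent ends the period at $\emptyset$ with probability $g(-1)>1/4$, independently of the past. In stationarity, and at every time from our initial allocation, the number at $\emptyset$ therefore stochastically dominates $\mathrm{Bin}(16\ell,1/4)$. It is below $\ell$ with probability at most $e^{-9\ell/8}\le2^{-\ell}$.

*Case 2: $50\ell/m\le\tau\le1$.* Let $\omega_h$ be the sum of $e^{V/\tau}$ over level $h$. Let $q_h^+$ and $q_h^-$ be the probabilities with which a profile in level $h$ would move up or down one level if utility changes equaled welfare changes. Then $1\le\omega_h\le2e^{2\ell/\tau}$, and for $h<3m-1$,
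$$\omega_hq_h^+=\omega_{h+1}q_{h+1}^-,\qquad q_h^+\geq\frac{e^{-2\ell/\tau}}{2(n+1)m}.\tag{8}$$
Put $\eta=1+e^{-5}$. The following bounds hold in every state $x\in X(a)$.

*Upward moves.* By budget balance, the utility change in a legal move equals the welfare change, unless a walker joins or leaves $r^*$ while the other uses it. For upward moves this happens only when $h\equiv1$ or $3\pmod9$. The utility gain is then at least 5, because quoted shares are nonnegative and a current user's share is at most 1. So the probability of moving up is at least $q_h^+/\eta$ at these levels, and equals $q_h^+$ at the others.

*Downward moves.* By (7), the probability of moving down is at most $q_h^-$. If $h\equiv2\pmod9$, both walkers use $r^*$, with shares $s_1,s_2\geq0$ and $s_1+s_2=1$. A downward move by walker $i$ changes welfare by $-6$ and utility by $-6-s_i$. We have
$$g(-6-s_i)\le\eta\,e^{-s_i}g(-6),\qquad e^{-s_1}+e^{-s_2}\le1+e^{-1}.$$
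At these levels the probability of moving down is therefore at most $\frac12\eta(1+e^{-1})\,q_h^-$.

*Illegal moves.* By (7), a legal profile becomes illegal with probability at most $e^{-7\ell/\tau}$ per period.

Let $p_h$ be the probability of level $h$, either in stationarity or averaged over the first $T$ periods from our initial allocation. Fix $h<3m-1$. In both settings, the probability flow out of the set of levels $0,\dots,h$ is at most the flow into it. Likewise, the flow from illegal to legal profiles is at most the reverse flow. For the time average, these statements hold because the process starts at a legal profile above level $h$.

Combining the two flow inequalities with the bounds above and (8) gives
$$\frac{p_h}{\omega_h}\le\gamma_h\frac{p_{h+1}}{\omega_{h+1}}+3(n+1)m\,e^{-5\ell/\tau},\qquad
\gamma_h=\begin{cases}\frac12\eta^2(1+e^{-1})&h\equiv1\pmod9,\\ \eta&h\equiv3\pmod9,\\ 1&\text{otherwise.}\end{cases}$$
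Any nine consecutive factors $\gamma_h$ have product $\frac12\eta^3(1+e^{-1})<3/4$. Any run of consecutive factors has product at most 2. Iterating up to level $3m-1$ yields
$$p_0+p_1+p_2\le12\,e^{2\ell/\tau}(3/4)^{\lfloor(m-1)/3\rfloor}+108(n+1)m^2e^{-3\ell/\tau}.$$
Since $2\ell/\tau\le m/25$, the first term is $O(e^{-m/20})$. Since $\tau\le1$, the second is $O(\ell\,(4/e^3)^\ell)$. Their sum is at most $2^{-\ell}$ for large $\ell$. Levels 0, 1 and 2 are exactly the legal profiles with $z=0$, so this case is complete.

*Case 3: $\tau<50\ell/m$.* Only part 2 is at issue. To reach level 2, the process must either become illegal or move from level 11 to level 10. Either move lowers welfare by at least 6. By (7), such a move occurs within $T$ periods with probability at most
$$Te^{-6/\tau}\le e^{-m/(50\ell)}\le2^{-\ell}.\qquad\square$$

### A.3. Proof of part 3

Use Example 3.2 at targets with two potential users and zero debts elsewhere. Both $\kappa$ and $\ln|\mathcal A|$ are $O(\ell)$. By (5), the stationary loss is at most $\varepsilon\ell/2$ when $c$ is small enough.

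The chain of Theorem 4.1 has $2^{O(\ell)}$ states. The function $\Psi$ has range $O(\ell)$, and every nonzero probability appearing in (1) is at least $1/2$. Hence every stationary probability and every nonzero transition probability is at least $e^{-O(\ell/\varepsilon)}$. The same bound follows for the conductance $\Phi$.

For a reversible chain, the spectral gap is at least $\Phi^2/2$. The total variation distance at time $t$ is at most $e^{-\gamma_*t}/\min\pi$, where $\gamma_*$ is the absolute spectral gap (Levin & Peres, 2017, Chapters 12–13). The holding probability is at least $1/(n+1)$, so all eigenvalues are at least $-1+2/(n+1)$. Therefore $\gamma_*\geq e^{-O(\ell/\varepsilon)}$.

After $e^{O(\ell/\varepsilon)}=m^{O(1/\varepsilon)}$ periods, the distance is at most $\varepsilon\ell/(2W^*)$. Since $0\le W\le W^*$, the claim follows. □
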